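# Sharp convergence regions and rates of two alternate direction iterative methods for saddle point systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo, Cui and Zhang introduced two alternate direction iterative (ADI) schemes for saddle point systems in which the leading block $A=\operatorname{diag}(A_1,A_2)$ is positive definite and the constraint block $B$ has full row rank. They proved convergence for $0<\alpha\le 2\delta$, where $\delta$ is the least eigenvalue of the symmetric part of $A$. We sharpen their theorem for both schemes under the same assumptions. For the second scheme we find the exact region in which the numerical range of $A$ must lie to guarantee convergence for all systems with $\|B\|_2\le\beta$. In particular, this scheme converges for every system with the bounds $\delta$ and $\beta$ if and only if $(\alpha-2\delta)(\alpha^2+4\beta^2)^2\le\alpha^5$. The first scheme converges for every $\alpha>0$, with an explicit dimension-free bound on its spectral radius. For symmetric $A$ we determine its exact worst-case convergence factor, and the parameter minimizing it, from bounds on the spectrum of the Schur complement.

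**MSC:** 65F10; 15A60

**Keywords:** Alternate direction iterative method; Saddle point system; Numerical range; Convergence region; Optimal parameter

## 1 Introduction

We are concerned with the saddle point system

$$\mathscr A x=b,\qquad \mathscr A=\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}=\begin{bmatrix}A_1&0&B_1^T\\0&A_2&B_2^T\\-B_1&-B_2&0\end{bmatrix}.\tag{1}$$

Discretizations of the two-dimensional Stokes and Oseen equations are typical sources of such systems; see [1]. The following assumptions are in force throughout:

- $A_i\in\mathbb R^{n_i\times n_i}$ and $B_i\in\mathbb R^{m\times n_i}$ for $i=1,2$, and $n=n_1+n_2$;
- the symmetric part $H=(A+A^T)/2$ is positive definite;
- $B=[B_1,B_2]$ has rank $m$.

Benzi et al. [2, 3] built iterations and preconditioners on the dimensional splitting $\mathscr A=\mathscr A_1+\mathscr A_2$, where

$$\mathscr A_1=\begin{bmatrix}A_1&0&B_1^T\\0&0&0\\-B_1&0&0\end{bmatrix},\qquad \mathscr A_2=\begin{bmatrix}0&0&0\\0&A_2&B_2^T\\0&-B_2&0\end{bmatrix}.\tag{2}$$

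Luo, Cui and Zhang [4] replaced the usual shift $\alpha I$ by two singular diagonal shifts. Their first scheme uses (2). Their second scheme uses $\mathscr A=\mathscr B_1+\mathscr B_2$, where

$$\mathscr B_1=\begin{bmatrix}A_1&0&0\\0&0&B_2^T\\0&-B_2&0\end{bmatrix},\qquad \mathscr B_2=\begin{bmatrix}0&0&B_1^T\\0&A_2&0\\-B_1&0&0\end{bmatrix}.\tag{3}$$

Their main result [4, Theorem 2] is that both schemes converge when

$$0<\alpha\le2\lambda_{\min}(H).\tag{4}$$

The first scheme is the equal-weight case of the dimension-wise splitting with selective relaxation of Gander, Niu and Xu [5]. They studied its unconditional convergence and optimal parameter by Fourier analysis of model problems. Niu, Hou, Cao and Jing [6] later gave an algebraic spectral analysis of the associated preconditioner. For the second scheme we know of no improvement of (4). The theory of positive semidefinite splittings in [7] does not cover it, since that theory uses the same positive definite shift in both half-steps.

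Our main result, Theorem 1, identifies the exact convergence region of the second scheme in terms of the numerical range of $A$ and a bound $\|B\|_2\le\beta$. It implies that the scheme converges for all systems with $\lambda_{\min}(H)\ge\delta$ and $\|B\|_2\le\beta$ if and only if

$$(\alpha-2\delta)(\alpha^2+4\beta^2)^2\le\alpha^5.\tag{5}$$

Thus all positive parameters are admissible, except for at most one bounded interval. Theorem 2 contains (5) together with the exact conditions for symmetric $A$ and for a bounded relative skew-symmetric part. Necessity here refers to classes of systems: a particular member may converge when the condition for its class fails.

For the first scheme, Theorem 3 replaces (4) by a bound on the spectral radius that is less than one for every $\alpha>0$. For symmetric $A$ it gives a bound that is attained for every $\alpha$. No commutativity or Fourier structure is assumed.

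Section 2 recalls the two schemes and defines the convergence region. Section 3 contains the results and their proofs. Section 4 applies them to the test problem of [4], and Section 5 concludes.

## 2 The ADI methods

For $\alpha>0$ put

$$\mathscr D_1=\operatorname{diag}\bigl(0,\ \alpha I_{n_2},\ \tfrac\alpha2I_m\bigr),\qquad \mathscr D_2=\operatorname{diag}\bigl(\alpha I_{n_1},\ 0,\ \tfrac\alpha2I_m\bigr).$$

Both schemes of [4] have the form

$$\begin{cases}(\mathscr D_1+\mathscr C_1)x^{(k+1/2)}=(\mathscr D_1-\mathscr C_2)x^{(k)}+b,\\(\mathscr D_2+\mathscr C_2)x^{(k+1)}=(\mathscr D_2-\mathscr C_1)x^{(k+1/2)}+b,\end{cases}\tag{6}$$

with $\mathscr C_i=\mathscr A_i$ in the first scheme and $\mathscr C_i=\mathscr B_i$ in the second. Each matrix $\mathscr D_i+\mathscr C_i$ has a positive definite symmetric part and is therefore nonsingular. The iteration matrices are

$$\begin{aligned}\mathscr L&=(\mathscr D_2+\mathscr A_2)^{-1}(\mathscr D_2-\mathscr A_1)(\mathscr D_1+\mathscr A_1)^{-1}(\mathscr D_1-\mathscr A_2),\\ \mathscr T&=(\mathscr D_2+\mathscr B_2)^{-1}(\mathscr D_2-\mathscr B_1)(\mathscr D_1+\mathscr B_1)^{-1}(\mathscr D_1-\mathscr B_2).\end{aligned}$$

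A scheme is called convergent if its iteration matrix has spectral radius $\rho<1$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $W(A)=\{y^*Ay:y\in\mathbb C^n,\ \|y\|=1\}$ for the numerical range. This set is convex, is symmetric about the real axis, and lies in the open right half-plane. The matrix $J=\operatorname{diag}(I_{n_1},-I_{n_2})$ commutes with $A$ and $A^T$.

Given $\alpha,\beta>0$, define

$$\gamma=\frac{2\beta^2}{\alpha^2},\qquad \kappa(c)=2c+(1+c)\gamma,\qquad R(c)=1+(1+c)\gamma\,\kappa(c)\qquad(-1<c\le1).$$

The function $R$ is strictly increasing on the interval where $\kappa>0$, which contains $[0,1]$. For $\tau\ge0$, let $c_\tau\in(0,1)$ be the solution of

$$c-\frac1{\kappa(c)}=\tau\sqrt{1-c^2};\tag{7}$$

Lemma 1 below shows that it exists and is unique. Finally, set

$$\Theta(\gamma,\tau)=1-\frac1{R(c_\tau)},\qquad \Omega(\alpha,\beta)=\Bigl\{a\in\mathbb C:\ \operatorname{Re}a>0,\ \ \frac{2\operatorname{Re}a}{\alpha}>\Theta\Bigl(\gamma,\frac{|\operatorname{Im}a|}{\operatorname{Re}a}\Bigr)\Bigr\}.\tag{8}$$

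## 3 The convergence of the ADI methods

We begin with five lemmas.

**Lemma 1** *Equation (7) has exactly one solution in $(0,1)$. The function $\Theta(\gamma,\cdot)$ is continuous and strictly increasing on $[0,\infty)$, and its limit at infinity is*

$$\Theta_\infty=1-(1+2\gamma)^{-2}.$$

*Moreover, $\Theta(\gamma,0)$ is the only positive root of*

$$(1+2\gamma)\theta^2+(\gamma^2-2\gamma)\theta-\gamma^2=0.\tag{9}$$

*Proof* The function $c-1/\kappa(c)$ is strictly increasing on $[0,1]$, negative at $0$ and positive at $1$. Let $c_0$ be its zero. Then $(c-1/\kappa(c))/\sqrt{1-c^2}$ is a continuous, strictly increasing bijection of $[c_0,1)$ onto $[0,\infty)$, and $\tau\mapsto c_\tau$ is its inverse. Since $R(1)=(1+2\gamma)^2$, the first two assertions follow.

The equation $c_0\kappa(c_0)=1$ gives $c_0^{-2}-\gamma c_0^{-1}-\gamma-2=0$. It also shows that $h=R(c_0)-1$ equals $\gamma(1+c_0^{-1})$. Hence $h^2-(2\gamma+\gamma^2)h-\gamma^2=0$. Substituting $h=\theta/(1-\theta)$ with $\theta=\Theta(\gamma,0)$ gives (9), whose roots have negative product. ∎

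**Lemma 2** *Neither $\mathscr L$ nor $\mathscr T$ has the eigenvalue $1$. Let $z\in\mathbb C\setminus\{0,1,-1\}$ and $t=(1-z)/(1+z)$. Consider the equations*

$$Ay=-B^Tu-JB^Td,\qquad Bw=-\alpha tu,\qquad BJw=-\alpha t^{-1}d\tag{10}$$

*for $y,w\in\mathbb C^n$ and $u,d\in\mathbb C^m$. Then $z^2$ is an eigenvalue of $\mathscr L$ if and only if (10) has a nontrivial solution with $w=y$. It is an eigenvalue of $\mathscr T$ if and only if (10) has a nontrivial solution with*

$$(\alpha I-A)y=z^2(\alpha w-Ay).\tag{11}$$

*In either case, every such solution has $y\ne0$ and $w\neq0$.*

*Proof* For any $z\ne0$, the number $z^2$ is an eigenvalue of the iteration matrix of (6) if and only if some pair $(x,x')\ne0$ satisfies

$$z(\mathscr D_1+\mathscr C_1)x'=(\mathscr D_1-\mathscr C_2)x,\qquad z(\mathscr D_2+\mathscr C_2)x=(\mathscr D_2-\mathscr C_1)x'.\tag{12}$$

For $\mathscr C_i=\mathscr B_i$, write the blocks of these vectors as $x=(w_1,y_2/z,p_1)$ and $x'=(y_1/z,w_2,p_2)$. Four of the six block rows of (12) are

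$$A_iy_i=-B_i^Tp_i,\qquad z\bigl(\tfrac\alpha2p_j-B_jw_j\bigr)=\tfrac\alpha2p_i+B_iw_i,\qquad\{i,j\}=\{1,2\}.\tag{13}$$

The other two are $z^2(\alpha w_i+B_i^Tp_i)=(\alpha I-A_i)y_i$. Given (13), they are equivalent to (11) for $y=(y_1,y_2)$ and $w=(w_1,w_2)$.

For $\mathscr C_i=\mathscr A_i$, write $x=(v_1,y_2,p_2)$ and $x'=(y_1,v_2,p_1)$. Four block rows give (13) with $w=y$, and the other two then reduce to $v_i=y_i/z$.

Now put $u=(p_1+p_2)/2$ and $d=(p_1-p_2)/2$. Adding and subtracting the two equations of (13) that contain $z$, we see that (13) is equivalent to

$$Ay=-B^Tu-JB^Td,\quad(1+z)Bw=-\alpha(1-z)u,\quad(1-z)BJw=-\alpha(1+z)d.$$

For $z\ne\pm1$ this is (10). For $z=1$, both schemes give $w=y$, $By=0$ and $d=0$. Then $y^*Ay=-(By)^*u=0$, so $y=0$, and $u=0$ because $B$ has full row rank. Hence $1$ is not an eigenvalue.

Finally, in either scheme $y=0$ implies $w=0$, and by (10), $w=0$ implies $u=d=0$ and $y=0$. ∎

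**Lemma 3** *Let $z$ and $t$ be as in Lemma 2, and let $K=2\alpha^{-2}B^TB$. Then $z^2$ is an eigenvalue of $\mathscr T$ if and only if, for some unit vector $w$, the vectors*

$$\zeta=\tfrac12\bigl(t^{-1}K+tJKJ\bigr)w,\qquad y=z^2w+(1-z^2)\zeta\tag{14}$$

*satisfy $Ay=\alpha\zeta$. In that case $y\neq0$, and the point $a=y^*Ay/y^*y$ of $W(A)$ has the following properties.*

(i) *If $|z|\ge1$, then $2\operatorname{Re}a<\alpha$.*

(ii) *Let $z=c+\mathrm is$ with $c,s$ real and $c^2+s^2=1$. Put*

$$N=(1+c)K-(1-c)JKJ,\qquad \nu=w^*Nw,\qquad Q=1+2c\nu+\|Nw\|^2.$$

*Then $Q>1$ and*

$$\frac{2\operatorname{Re}a}{\alpha}=1-\frac1Q,\qquad s\,\frac{\operatorname{Im}a}{\operatorname{Re}a}=c-\frac{\nu}{Q-1}.\tag{15}$$

*Proof* Eliminating $u$ and $d$ from (10) gives $Ay=\alpha\zeta$. Equation (11) then reads $y-\zeta=z^2(w-\zeta)$. Together with Lemma 2, this proves the characterization and $y\ne0$.

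(i) If $|z|\ge1$, then $\operatorname{Re}t\le0$ and $\operatorname{Re}t^{-1}\le0$. As $K$ and $JKJ$ are positive semidefinite, $\operatorname{Re}w^*\zeta\le0$. Therefore

$$\|y-\zeta\|^2\ge\|w-\zeta\|^2\ge1+\|\zeta\|^2.$$

Thus $\|y\|^2-2\operatorname{Re}y^*\zeta\ge1$, which implies $2\operatorname{Re}a<\alpha$.

(ii) Here $s\ne0$, and

$$(1+z)^2=2z(1+c),\qquad(1-z)^2=-2z(1-c),\qquad1-z^2=-2\mathrm isz.$$

Hence $(1-z^2)\zeta=zNw$, so that

$$y=z(zI+N)w,\qquad\zeta=\frac{\mathrm i}{2s}Nw.$$

Since $N$ is real symmetric, $\|y\|^2=Q$. Using $\bar z^2=2c\bar z-1$, we obtain

$$2y^*\zeta=\frac{\mathrm i}{s}\bigl(\bar z^2\nu+\bar z\|Nw\|^2\bigr)=\frac{\mathrm i}{s}\bigl(\bar z(Q-1)-\nu\bigr)=Q-1+\mathrm i\,\frac{c(Q-1)-\nu}{s}.$$

The left side equals $2aQ/\alpha$, whose real part is positive. Thus $Q>1$, and (15) follows. ∎

**Lemma 4** *If $\|B\|\le\beta$ and $W(A)\subset\Omega(\alpha,\beta)$, then $\mathscr T$ has no eigenvalue of modulus one.*

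*Proof* Suppose that it has one. By Lemma 2 this eigenvalue is not $1$, so it has a square root $z=c+\mathrm is$ with $0\le c<1$. Take $a,w,N,\nu,Q$ from Lemma 3 and put $\tau=|\operatorname{Im}a|/\operatorname{Re}a$. Since $a\in\Omega(\alpha,\beta)$, (8) and (15) give

$$Q>R(c_\tau).\tag{16}$$

Both $K$ and $JKJ$ lie between $0$ and $\gamma I$ in the semidefinite order. Hence $-(1-c)\gamma I\preceq N\preceq(1+c)\gamma I$, and $\|N\|\le(1+c)\gamma$ because $c\geq0$. It follows that

$$Q\le1+2c(1+c)\gamma+(1+c)^2\gamma^2=R(c).$$

By (16) and the monotonicity of $R$,

$$c>c_\tau.\tag{17}$$

Next, $\nu^2\le\|Nw\|^2$ gives $(\nu+c)^2\le Q-1+c^2$, and therefore

$$\frac{\nu}{Q-1}\le\frac{\sqrt{Q-1+c^2}-c}{Q-1}=\frac1{c+\sqrt{Q-1+c^2}}.$$

The definitions of $R$ and $\kappa$ show that $c_\tau+\sqrt{R(c_\tau)-1+c_\tau^2}=\kappa(c_\tau)$. Combining these facts with (15)–(17) and (7), we get

$$\tau|s|\ \ge\ c-\frac1{c+\sqrt{Q-1+c^2}}\ >\ c_\tau-\frac1{\kappa(c_\tau)}\ =\ \tau\sqrt{1-c_\tau^2}\ \ge\ \tau|s|.$$

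This is a contradiction. ∎

The next lemma supplies the extremal systems. Its proof uses the boundary locus technique familiar from the stability theory of multistep methods [8].

**Lemma 5** *Let $A_1=A_2=A_0$ and $B_1=B_2=(\beta/\sqrt2)I$. Suppose that $A_0$ has an eigenvalue $a\notin\Omega(\alpha,\beta)$, and put $\theta=2\operatorname{Re}a/\alpha$ and $\tau=|\operatorname{Im}a|/\operatorname{Re}a$. Then $\rho(\mathscr T)\ge1$. If $\Theta(\gamma,0)\le\theta<\Theta(\gamma,\tau)$, then $\rho(\mathscr T)>1$.*

*Proof* As $A_0$ is real, we may assume $2a/\alpha=\theta(1+\mathrm i\tau)$. Let $A_0v=av$ with $\|v\|^2=1/2$, and put $w=(v,v)$. Then $Aw=aw$, $Kw=\gamma w$ and $JKJw=0$. Writing $z=(\sigma+1)/(\sigma-1)$, we have $t=-1/\sigma$, and (14) becomes

$$\zeta=-\frac{\gamma\sigma}2w,\qquad y=\frac{(\sigma+1)^2+2\gamma\sigma^2}{(\sigma-1)^2}\,w.$$

Thus $Ay=\alpha\zeta$ holds exactly when $\sigma$ is a zero of

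$$q(\sigma)=\gamma\sigma(\sigma-1)^2+\theta(1+\mathrm i\tau)\bigl[(\sigma+1)^2+2\gamma\sigma^2\bigr].\tag{18}$$

Neither $0$ nor $1$ is a zero of $q$. By Lemma 3, a zero with $\operatorname{Re}\sigma\ge0$ yields an eigenvalue $z^2$ of $\mathscr T$ with $|z|\ge1$, and $|z|>1$ if $\operatorname{Re}\sigma>0$.

For arbitrary $\theta>0$ and $\tau\ge0$, let $\varphi(\theta,\tau)$ be the largest real part of a zero of (18). This function is continuous. We establish three of its properties.

*(a) For each $\theta$, the function $\varphi(\theta,\cdot)$ has at most one zero.* Suppose that $\varphi(\theta,\tau)=0$. The number $a=\alpha\theta(1+\mathrm i\tau)/2$ is an eigenvalue of the positive definite matrix

$$A_0(a)=\begin{bmatrix}\operatorname{Re}a&\operatorname{Im}a\\-\operatorname{Im}a&\operatorname{Re}a\end{bmatrix}.\tag{19}$$

Applied to this matrix, the construction above gives a point $z=c+\mathrm is\neq\pm1$ on the unit circle, with $Nw=(1+c)\gamma w$ and $Ay=ay$. Lemma 3(ii) yields $Q=R(c)>1$, so $\kappa(c)>0$, and

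$$\theta=1-\frac1{R(c)},\qquad\tau=\frac{|c-1/\kappa(c)|}{\sqrt{1-c^2}}.\tag{20}$$

Since $R$ is strictly increasing where $\kappa>0$, the value $\theta$ determines $c$ and hence $\tau$.

*(b) If $\theta<\Theta_\infty$, then $\varphi(\theta,\tau)>0$ for all large $\tau$.* Divide (18) by $\theta(1+\mathrm i\tau)$ and let $\tau\to\infty$. By Hurwitz's theorem, two zeros of $q$ tend to those of $(\sigma+1)^2+2\gamma\sigma^2$, whose sum is $-2/(1+2\gamma)$. The real parts of all three zeros sum to $2-\theta(1+2\gamma)/\gamma$. Hence the real part of the third zero tends to

$$2+\frac2{1+2\gamma}-\frac{\theta(1+2\gamma)}\gamma=\frac{1+2\gamma}{\gamma}(\Theta_\infty-\theta)>0.$$

*(c) If $\theta<\Theta(\gamma,0)$, then $\varphi(\theta,0)>0$.* By (20), $\varphi(\theta,0)=0$ forces $c\kappa(c)=1$ with $\kappa(c)>0$, that is, $c=c_0$ and $\theta=\Theta(\gamma,0)$. On the other hand, (18) shows that $\varphi(\theta,0)\to1$ as $\theta\to0$. Continuity gives (c).

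We return to the given pair, for which $\theta\le\Theta(\gamma,\tau)<\Theta_\infty$.

If $\theta\ge\Theta(\gamma,0)$, then $\theta=\Theta(\gamma,\tau')$ for some $\tau'\le\tau$. By (20), $\tau'$ is the only possible zero of $\varphi(\theta,\cdot)$. By (b), this function is positive on $(\tau',\infty)$ and nonnegative at $\tau'$. This proves both assertions in this case.

If $\theta<\Theta(\gamma,0)$, then $\varphi(\theta,\cdot)$ is positive at $0$ and near infinity, and it has at most one zero. It is therefore nonnegative everywhere, so $\rho(\mathscr T)\ge1$. ∎

We can now state the main result.

**Theorem 1** *Let $\alpha,\beta>0$. If system (1) satisfies $\|B\|\le\beta$ and $W(A)\subset\Omega(\alpha,\beta)$, then $\rho(\mathscr T)<1$.*

*The region is exact in the following sense. Let $\mathcal W$ be a convex subset of the open right half-plane that is symmetric about the real axis. Then $\rho(\mathscr T)<1$ for all systems (1), of all sizes, with $\|B\|\le\beta$ and $W(A)\subset\mathcal W$ if and only if $\mathcal W\subset\Omega(\alpha,\beta)$.*

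*Proof* For $\xi\ge1$, let $\mathscr T_\xi$ be the iteration matrix obtained when $A$ is replaced by $\xi A$. By (8), multiplication by $\xi$ maps $\Omega(\alpha,\beta)$ into itself. Lemma 4 therefore gives $\rho(\mathscr T_\xi)\ne1$ for all $\xi\ge1$. When $2\xi\lambda_{\min}(H)\ge\alpha$, Lemmas 2 and 3(i) give $\rho(\mathscr T_\xi)<1$. Since $\rho(\mathscr T_\xi)$ is continuous in $\xi$, we conclude that $\rho(\mathscr T_1)<1$. This proves the first assertion and the sufficiency in the second.

For necessity, take $a\in\mathcal W\setminus\Omega(\alpha,\beta)$. Let $A_1=A_2=A_0(a)$ as in (19), and let $B_1=B_2=(\beta/\sqrt2)I_2$. Then $B$ has full row rank and $\|B\|=\beta$. The matrix $A$ is normal, so $W(A)$ is the segment from $\bar a$ to $a$, which lies in $\mathcal W$. Lemma 5 gives $\rho(\mathscr T)\ge1$. ∎

**Theorem 2** *Let $\alpha,\beta,\delta>0$, and consider the systems (1) with $\lambda_{\min}(H)\ge\delta$ and $\|B\|\le\beta$.*

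(a) *The second scheme converges for all of them if and only if (5) holds.*

(b) *Let $\tau\geq0$. The second scheme converges for all of them with $\|H^{-1/2}(A-H)H^{-1/2}\|\le\tau$ if and only if $\alpha\,\Theta(\gamma,\tau)<2\delta$.*

(c) *The second scheme converges for all of them with $A=A^T$ if and only if*

$$(\alpha-2\delta)\,\beta^2(\beta^2+2\alpha\delta)<\delta^2\alpha^3.\tag{21}$$

*Proof* (a) The bound on $H$ means that $W(A)$ lies in the half-plane $\operatorname{Re}a\ge\delta$. By Lemma 1, $\Theta_\infty$ is the supremum of $\Theta(\gamma,\cdot)$ and is not attained. Hence this half-plane lies in $\Omega(\alpha,\beta)$ exactly when $\alpha\Theta_\infty\le2\delta$. Since $\Theta_\infty=1-\alpha^4/(\alpha^2+4\beta^2)^2$, this condition is (5). Now apply Theorem 1.

(b) The assumptions on $A$ are equivalent to

$$W(A)\subset\{a:\operatorname{Re}a\ge\delta,\ |\operatorname{Im}a|\le\tau\operatorname{Re}a\}.$$

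By the monotonicity of $\Theta(\gamma,\cdot)$, this set lies in $\Omega(\alpha,\beta)$ exactly when $2\delta/\alpha>\Theta(\gamma,\tau)$. Apply Theorem 1 again.

(c) Take $\tau=0$ in (b). By Lemma 1, the condition says that the left side of (9) is positive at $\theta=2\delta/\alpha$. Multiplying this inequality by $\alpha^5/4$ gives (21). ∎

**Corollary 1** *Let*

$$\chi(x)=\frac{x(1+2x^2)}{(1+x^2)^2},\qquad\chi_*=\chi\Bigl(\tfrac12\sqrt{3+\sqrt{17}}\Bigr)\approx0.7872.$$

*The second scheme converges for every $\alpha>0$ and every system (1) with $\lambda_{\min}(H)\ge\delta$ and $\|B\|\le\beta$ if and only if $\delta\ge\chi_*\beta$. If $\delta<\chi_*\beta$, the parameters for which it fails on some such system form a single open interval, contained in $(2\delta,4\beta^2/\delta)$.*

*Proof* We have $\alpha\Theta_\infty=2\beta\chi(\alpha/(2\beta))$, so (5) is equivalent to $\chi(\alpha/(2\beta))\le\delta/\beta$. Moreover,

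$$\chi'(x)=\frac{1+3x^2-2x^4}{(1+x^2)^3}.$$

Thus $\chi$ increases strictly from $0$ to $\chi_*$ and then decreases strictly to $0$. The location of the interval follows from $\chi(x)<\min\{x,2/x\}$ for $x>0$. ∎

*Remark 1* For fixed $\alpha>2\delta$, condition (21) fails when $\beta$ is large. Hence no condition involving only $\alpha$ and $\delta$ can improve (4) for the second scheme, even for symmetric $A$.

We turn to the first scheme.

**Theorem 3** *For system (1), put $G=(A^{-1}+A^{-T})/2$. Let $0<\mu\le M$ satisfy $BGB^T\succeq\mu I$ and $BH^{-1}B^T\preceq MI$. Such constants always exist.*

(a) *For every $\alpha>0$,*

$$\rho(\mathscr L)\le\frac{1-\eta}{1+\eta}<1,\qquad\eta=\frac14\min\Bigl\{\frac\mu\alpha,\ \frac{\alpha\mu^{1/2}}{M^{3/2}}\Bigr\}.\tag{22}$$

(b) *Let $A$ be symmetric, so that the hypothesis reads $\mu I\preceq BA^{-1}B^T\preceq MI$. Then, for every $\alpha>0$,*

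$$\rho(\mathscr L)\le\max\Bigl\{\Bigl(\frac{\alpha-\mu}{\alpha+\mu}\Bigr)^2,\ \frac{2M-\alpha}{2M+\alpha}\Bigr\}.\tag{23}$$

*For each pair $\mu\le M$, there is one such system for which equality holds for all $\alpha$. The bound is smallest at $\alpha_*=\sqrt{\mu(4M-\mu)}$, where it equals*

$$\left(\frac{\sqrt{4M/\mu-1}-1}{\sqrt{4M/\mu-1}+1}\right)^2.$$

*Proof* We have $G=A^{-T}HA^{-1}\succ0$, so the constants exist. Write $\|v\|_G^2=v^*Gv$, and similarly for other positive definite matrices. For any $v$ and $v'=A^{-1}v$,

$$\|v\|_G^2=\|v'\|_H^2=\operatorname{Re}v^*v'\le\|v\|_{H^{-1}}\|v'\|_H.$$

Hence $G\preceq H^{-1}$. Put $\hat\mu=\mu/\alpha$ and $\hat M=M/\alpha$.

The two numbers in the minimum in (22) have product at most $1$, so $\eta\le1/4$. Both asserted bounds are thus nonnegative, and only nonzero eigenvalues $z^2$ of $\mathscr L$ need be considered. Choose $\operatorname{Re}z\ge0$, so that $0<|t|\le1$ in Lemma 2, and take a nontrivial solution of (10) with $w=y$.

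Put $r=\operatorname{Re}t$ and $e=d/t$. Since $y\ne0$, we have $(u,d)\neq0$, and we normalize so that $\|u\|^2+\|e\|^2=1$. By (10),

$$y^*Ay=\alpha\bar t\,\|u\|^2+\alpha\bar t^{-1}\|d\|^2.$$

Taking real parts gives $y^*Hy=\alpha r$. Thus $r>0$, and

$$|z|^2=\frac{1+|t|^2-2r}{1+|t|^2+2r}\le\frac{1-r}{1+r}.\tag{24}$$

(a) Both $\|By\|^2$ and $\|BJy\|^2$ are at most $My^*Hy$. By (10), this means

$$|t|^2\|u\|^2\le\hat Mr,\qquad\|e\|^2\le\hat Mr.\tag{25}$$

Take $G$-norms in $B^Tu=-Ay-JB^Td$. Since $\|Ay\|_G^2=\alpha r$ and $JGJ=G\preceq H^{-1}$, we get

$$\hat\mu^{1/2}\|u\|\le r^{1/2}+\hat M^{1/2}|t|\,\|e\|.$$

Multiply by $\|u\|\le1$ and use (25) to obtain

$$\hat\mu^{1/2}(1-\hat Mr)\le\hat\mu^{1/2}\|u\|^2\le r^{1/2}+\hat M^{3/2}r.$$

Hence $\hat\mu^{1/2}\le r^{1/2}+2\hat M^{3/2}r$. One of the two terms on the right is at least $\hat\mu^{1/2}/2$, and in either case $r\ge\eta$. Now (24) gives (22).

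(b) The matrices $X=BA^{-1}B^T/\alpha$ and $Y=BJA^{-1}B^T/\alpha$ are symmetric. Eliminating $y$ from (10) gives

$$Xu+Yd=tu,\qquad Yu+Xd=t^{-1}d.\tag{26}$$

If $d=0$, then $t\in[\hat\mu,\hat M]$. If $u=0$, then $t^{-1}\in[\hat\mu,\hat M]$. Otherwise, let $x_u,x_d\in[\hat\mu,\hat M]$ be the Rayleigh quotients of $X$ at $u$ and $d$. Then

$$u^*Yd=(t-x_u)\|u\|^2=(\bar t^{-1}-x_d)\|d\|^2,\qquad|u^*Yd|^2\le x_ux_d\|u\|^2\|d\|^2.\tag{27}$$

The last relation is the Cauchy–Schwarz inequality for $A^{-1/2}B^Tu$ and $JA^{-1/2}B^Td$.

Suppose that $t$ is not real, so that $u$ and $d$ are nonzero. The imaginary parts in (27) give $\|d\|^2=|t|^2\|u\|^2$, and the real parts then give $x_u=|t|^2x_d$. The inequality in (27) becomes $|t-x_u|^2\le x_u^2$, that is, $2rx_d\ge1$. Multiplying the numerator and denominator of the first fraction in (24) by $x_d$, we find

$$|z|^2=\frac{x_u+x_d-2rx_d}{x_u+x_d+2rx_d}\le\frac{2\hat M-1}{2\hat M+1}.$$

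Suppose that $t$ is real, so that $0<t\le1$. Then $t\ge\hat\mu$ or $t^{-1}\le\hat M$. This was noted above when $u=0$ or $d=0$. Otherwise it holds because, by (27), $t-x_u$ and $t^{-1}-x_d$ cannot have opposite signs. If $t\ge\hat\mu$, then $|z|^2\le((1-\hat\mu)/(1+\hat\mu))^2$. If $t^{-1}\le\hat M$, then $\hat M\ge1$ and

$$|z|^2\le\Bigl(\frac{\hat M-1}{\hat M+1}\Bigr)^2\le\frac{2\hat M-1}{2\hat M+1}.$$

This proves (23).

For equality, take

$$A_1=A_2=I_2,\qquad B_1=\operatorname{diag}\bigl(\sqrt{\mu/2},\sqrt M\bigr),\qquad B_2=\operatorname{diag}\bigl(\sqrt{\mu/2},0\bigr).$$

Then $X=\operatorname{diag}(\hat\mu,\hat M)$ and $Y=\operatorname{diag}(0,\hat M)$. System (26) has nontrivial solutions when $t=\hat\mu$ and when $t+t^{-1}=1/\hat M$. By Lemma 2, each of the numbers

$$\Bigl(\frac{\alpha-\mu}{\alpha+\mu}\Bigr)^2,\qquad\frac{\alpha-2M}{\alpha+2M}$$

is an eigenvalue of $\mathscr L$ whenever it is nonzero. Hence equality holds in (23).

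The second term in (23) is strictly decreasing in $\alpha$. The first decreases on $(0,\mu]$ and increases on $[\mu,\infty)$. For $\alpha>0$ the two terms agree exactly when $\alpha^2+\mu^2=4M\mu$, that is, at $\alpha_*>\mu$. This point is therefore the minimizer, and substitution in the first term gives the stated value. ∎

*Remark 2* With $w=y$, equations (13) describe the Peaceman–Rachford iteration [9] for the splitting $B_1A_1^{-1}B_1^T+B_2A_2^{-1}B_2^T$ of the Schur complement. Such dual descriptions go back to Gabay [10], and the energy argument giving $r>0$ is of the classical type used by Kellogg [11]. The contribution of Theorem 3 lies in the rates. The Peaceman–Rachford rates in [12, 13] use strong convexity of an individual summand, whereas both summands here may be singular. For $\mu=M$, part (b) gives $\alpha_*=\sqrt3\,\mu$ and the factor $7-4\sqrt3$, in agreement with the Fourier analysis of the Stokes model problem in [5].

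## 4 A numerical example

The values in this section are evaluations of the formulas proved above, not results of iteration runs.

*Example 1* As in [4], let $A_1=A_2=\operatorname{tridiag}(1,1,-1)\in\mathbb R^{k\times k}$ and $B_1=B_2=I_k$, with $k\ge2$. Then $H=I$ and $\|B\|^2=2$, so (4) covers $0<\alpha\le2$.

The matrix $A$ is normal, and $W(A)$ is the segment joining its eigenvalues $1\pm\mathrm i\tau_k$, where $\tau_k=2\cos(\pi/(k+1))\geq1$. Theorem 1 and Lemma 5 therefore settle convergence of the second scheme for this particular system:

$$\rho(\mathscr T)<1\quad\Longleftrightarrow\quad\alpha\,\Theta(4/\alpha^2,\tau_k)<2.$$

Condition (5) reads $(\alpha-2)(\alpha^2+8)^2\le\alpha^5$. It holds at $\alpha=2.4$ and $\alpha=6$, and fails at $\alpha=4$. By Corollary 1, the second scheme converges for every $k$ when $\alpha\in(0,2.4]\cup[6,\infty)$.

Divergence does occur between these intervals. For $\alpha=4$ we have $\gamma=1/4$ and $\theta=1/2$. At $c=0.86$,

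$$c-1/\kappa(c)<0.41<0.51<\sqrt{1-c^2},\qquad R(c)=2.016025.$$

Hence $c_{\tau_k}>0.86$ and $\Theta(1/4,\tau_k)>1/2$, while (9) gives $\Theta(1/4,0)<1/2$. By Lemma 5, $\rho(\mathscr T)>1$ for every $k\ge2$. For the first scheme with the same $\alpha$, Theorem 3(a) applies with $\mu=2/5$ and $M=2$, and gives $\rho(\mathscr L)\le39/41$ for every $k$.

Table 1 lists the thresholds for $\beta^2$ that (5) and (21) give for general systems with $\delta=1$. None of the listed parameters satisfies (4).

**Table 1** Thresholds for $\beta^2$ in the second scheme when $\delta=1$, rounded to three decimals

| $\alpha$ | 2.25 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| General $A$ | 2.531 | 1.647 | 1.657 | 2.023 | 2.951 |
| Symmetric $A$ | 4.865 | 3.000 | 2.928 | 3.487 | 5.000 |

For instance, the symmetric threshold at $\alpha=3$ is reached by $A_1=A_2=1$ and $B_1=B_2=\sqrt{3/2}$. There (18) factors as $\frac29(3\sigma+1)(\sigma^2+3)$, and the eigenvalues of $\mathscr T$ are $1/4$ and $\exp(\pm2\pi\mathrm i/3)$.

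## 5 Conclusions

The two ADI schemes of [4] behave differently outside the range (4). For the second scheme, $\Omega(\alpha,\beta)$ is the exact convergence region in terms of $W(A)$ and a bound on $\|B\|$. It yields necessary and sufficient parameter conditions for the classes of general, sectorial and symmetric leading blocks in Theorem 2. The first scheme converges for every $\alpha>0$, and for symmetric $A$ its worst-case convergence factor is exactly the bound (23). We do not claim that the bound (22) for nonsymmetric $A$ is sharp.

## References

1. Benzi, M., Golub, G.H., Liesen, J.: Numerical solution of saddle point problems. Acta Numer. **14**, 1–137 (2005)
2. Benzi, M., Guo, X.-P.: A dimensional split preconditioner for Stokes and linearized Navier–Stokes equations. Appl. Numer. Math. **61**, 66–76 (2011)
3. Benzi, M., Ng, M., Niu, Q., Wang, Z.: A relaxed dimensional factorization preconditioner for the incompressible Navier–Stokes equations. J. Comput. Phys. **230**, 6185–6202 (2011)
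4. Luo, S., Cui, A., Zhang, C.-y.: The alternate direction iterative methods for generalized saddle point systems. J. Inequal. Appl. **2019**, 285 (2019)
5. Gander, M.J., Niu, Q., Xu, Y.: Analysis of a new dimension-wise splitting iteration with selective relaxation for saddle point problems. BIT Numer. Math. **56**, 441–465 (2016)
6. Niu, Q., Hou, S., Cao, Y., Jing, Y.: Algebraic spectral analysis of the DSSR preconditioner. Comput. Math. Appl. **125**, 80–89 (2022)
7. Masoudi, M., Salkuyeh, D.K.: Positive semidefinite and positive semidefinite splitting iteration methods for solving nonsingular positive semidefinite systems. arXiv:2503.02361 (2025)
8. Hairer, E., Wanner, G.: Solving Ordinary Differential Equations II, 2nd edn. Springer, Berlin (1996)
9. Peaceman, D.W., Rachford, H.H.: The numerical solution of parabolic and elliptic differential equations. J. Soc. Ind. Appl. Math. **3**, 28–41 (1955)
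10. Gabay, D.: Applications of the method of multipliers to variational inequalities. In: Fortin, M., Glowinski, R. (eds.) Augmented Lagrangian Methods, pp. 299–331. North-Holland, Amsterdam (1983)
11. Kellogg, R.B.: Another alternating-direction-implicit method. J. Soc. Ind. Appl. Math. **11**, 976–979 (1963)
12. Giselsson, P., Boyd, S.: Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Autom. Control **62**, 532–544 (2017)
13. Briceño-Arias, L., Roldán, F.: Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting. arXiv:2601.12190 (2026)
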